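# Exponential slowness and divergence of the delayed weighted gradient method with exact searches on smooth convex functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

On strictly convex quadratics, the delayed weighted gradient method (DWGM) minimizes the gradient norm on the whole explored linear variety. This property has been proposed as a reason to use it on non-quadratic functions at low precision. We determine what exact minimization of the gradient norm guarantees on convex functions with an $L$-Lipschitz gradient. If the function values stay within $\Delta$ of the minimum, the worst-case number of iterates with gradient norm above $\varepsilon$ is of exact order $e^Q/Q$, where $Q=L\Delta/\varepsilon^2\ge 9$. For the gradient method with step $1/L$ this number is less than $2Q$. The lower bound holds for DWGM with exact searches in dimension five, and for unlimited memory in high dimension. Without a bound on the function values, convergence itself can fail. In every dimension $n\ge3$, exact minimization along the gradient and the last $n-1$ steps terminates in at most $n$ iterations, but with one step less it can diverge on a function with bounded level sets. In particular, DWGM with exact searches can diverge in dimension three.

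**Keywords:** Gradient methods, minimal gradient step, subspace minimization, finite termination, worst-case complexity.

## 1 Introduction

Oviedo [9] introduced the delayed weighted gradient method (DWGM) for strictly convex quadratics. Each iteration minimizes the gradient norm along two lines. Andreani and Raydan [2] proved that the method has finite termination, and that each iterate minimizes the gradient norm on the entire variety explored so far. They offered this optimality as a motivation for treating non-quadratic functions when low precision is enough. An extension with an inexact line search was later shown to converge q-linearly on strongly convex functions [1].

A bound that depends on the strong convexity modulus says little at low precision when that modulus is small. We therefore ask what the optimality property yields for a convex function with an $L$-Lipschitz gradient, even if it is enforced exactly and at no cost. Let $\Delta$ bound the gap in function value, let $\varepsilon$ be the tolerance on the gradient norm, and put $Q=L\Delta/\varepsilon^2$. The gradient method with a constant step needs $O(Q)$ iterations. The method of Kim and Fessler [6] needs $O(\sqrt Q)$, and by optimality so does DWGM on quadratics.

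Our first result is that, for $Q\ge9$ and function gaps that stay below $\Delta$, the worst-case number of iterates with gradient norm above $\varepsilon$ lies between
$$\frac{1}{300}\,\frac{e^Q}{Q}\qquad\text{and}\qquad 9\,\frac{e^Q}{Q}.$$
This holds for exact searches on varieties of any dimension $m$, with $m+3$ variables in the lower bound. Our second result concerns runs with no bound on the function values. Exact minimization with memory $m$ in $\mathbb R^n$ is guaranteed to drive the gradient to zero if and only if $m\ge n$ or $n=2$. Here we assume that the function has a minimizer and that the subproblems have solutions.

The closest earlier results concern exact minimization of the *function value*. Drori and Taylor [4] show that doing so on the span of all past gradients has the optimal worst-case rate in function value. Kuruzov, Dorofeev and Gasnikov [7] show that with restricted memory it can be as slow as the gradient method. Bolte and Pauwels [3] give a smooth convex function on which the iterates of exact line search do not converge. All these methods still reach the tolerance in $O(Q)$ iterations. Examples in which the gradients of an exact search method stay away from zero, such as Powell's [10], use nonconvex functions. We are not aware of an earlier worst-case analysis of exact searches on the gradient norm for general smooth convex functions.

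We borrow two devices. One is the construction of smooth convex functions by conjugation, as in Taylor, Hendrickx and Glineur [12]. The other, also used in [7], is to make every step parallel to the gradient, so that one trajectory serves many methods. The additional difficulty here is that the gradient norm is not convex. Interpolation conditions at the iterates cannot certify a global minimizer, and we must control the gradient on the whole search variety.

Section 2 describes the algorithms. Section 3 proves their guarantees and then constructs the two examples. Section 4 discusses the scope of the results.

## 2 DWGM and minimal gradient algorithms

Let $f:\mathbb R^n\to\mathbb R$ be convex, with an $L$-Lipschitz gradient and an attained minimum value $f^*$. The norm is Euclidean, and $g_k=\nabla f(x_k)$. We will use the standard inequalities [8, Theorem 2.1.5]
$$\|\nabla f(y)-\nabla f(x)\|^2\le 2L\,[f(y)-f(x)-\nabla f(x)^T(y-x)],\qquad \|\nabla f(y)\|^2\le 2L\,[f(y)-f^*].\tag{2.1}$$
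Stated through the two minimizations that define its step lengths, DWGM reads as follows.

---
**Algorithm 1** DWGM with exact searches

**Require:** $x_0\in\mathbb R^n$, $x_{-1}=x_0$.

1. **for** $k=0,1,\dots$, while $g_k\ne0$, **do**
2. $\quad \alpha_k\in\arg\min_\alpha\|\nabla f(x_k-\alpha g_k)\|$
3. $\quad y_k=x_k-\alpha_kg_k$
4. $\quad \beta_k\in\arg\min_\beta\|\nabla f(x_{k-1}+\beta(y_k-x_{k-1}))\|$
5. $\quad x_{k+1}=x_{k-1}+\beta_k(y_k-x_{k-1})$
6. **end for**

---

For $1\le m\le\infty$, consider the linear variety
$$W_k=\operatorname{aff}\{x_j:\max(0,k-m+1)\le j\le k\}+\operatorname{span}\{g_k\},$$
whose dimension is at most $m$. We denote by MG($m$) the algorithm that takes $x_{k+1}$ to be a global minimizer of $\|\nabla f\|$ on $W_k$. Thus MG(1) is the classical minimal gradient method, and MG($\infty$) imposes the optimality property of [2, Corollary 11] by definition. By that corollary, Algorithm 1 and all the algorithms MG($m$), $m\ge2$, coincide on strictly convex quadratics.

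We call $\{x_k\}$ a *minimal gradient sequence of memory $m$* if, whenever $g_k\neq0$,
$$x_{k+1}\in W_k\qquad\text{and}\qquad\|g_{k+1}\|\le\inf_{\alpha\ge0}\|\nabla f(x_k-\alpha g_k)\|.\tag{2.2}$$
Algorithm MG($m$) generates such a sequence, and so does Algorithm 1 with $m=2$. Our positive results concern runs whose subproblems have solutions. In our examples they do.

For comparison, the step $x_{k+1}=x_k-g_k/L$ decreases $f$ by at least $\|g_k\|^2/(2L)$, and so does minimization of $f$ on $W_k$. If $f(x_0)-f^*\le\Delta$, either method has fewer than $2Q$ iterates with $\|g_k\|>\varepsilon$.

## 3 Worst-case properties on convex functions

We start with the progress made by a single search.

**Lemma 1.** *If $g=\nabla f(x)\ne0$, then*
$$\inf_{\alpha\ge0}\|\nabla f(x-\alpha g)\|^2\le\left(1-e^{-U}\right)\|g\|^2,\qquad U=\frac{L\,[f(x)-f^*]}{\|g\|^2}.$$

*Proof.* After scaling $f$ and the variables, we may assume $L=\|g\|=1$. Write the infimum as $1-\delta$, and put $g(t)=\nabla f(x-tg)$ and $D(t)=f(x-tg)-f(x)+t$. Then $D(0)=0$ and $D'(t)=1-g^Tg(t)$. By (2.1), for $t\ge0$,
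$$1-\delta\le\|g(t)\|^2=\|g(t)-g\|^2+1-2D'(t)\le 2D(t)+1-2D'(t).$$
Hence $D'\le D+\delta/2$, and so $D(t)\le\delta(e^t-1)/2$. Using (2.1) again at $t=U$, we obtain
$$\frac{1-\delta}{2}\le f(x-Ug)-f^*=D(U)\le\frac{\delta(e^U-1)}{2}.$$
Therefore $\delta\ge e^{-U}$. □

**Theorem 2.** *Suppose that a minimal gradient sequence of any memory satisfies $f(x_k)-f^*\le\Delta$ and $\|g_k\|>\varepsilon$ for $0\le k\le N$. Then $N+1\le 9e^Q/Q$, where $Q=L\Delta/\varepsilon^2$.*

*Proof.* Put $v_k=L\Delta/\|g_k\|^2$, so that $1/2\le v_k<Q$ by (2.1). For $k<N$, Lemma 1 gives $v_{k+1}\ge v_k+v_ke^{-v_k}$. The function $\Phi(v)=e^v/(v+1)$ is increasing and convex for $v\geq 0$. Hence
$$\Phi(v_{k+1})-\Phi(v_k)\ge\Phi'(v_k)\,v_ke^{-v_k}=\frac{v_k^2}{(v_k+1)^2}\ge\frac19 .$$
Since $\Phi(v_0)\ge1$, it follows that $(N+1)/9\le\Phi(v_N)\le e^Q/Q$. □

In two cases no bound on the function values is needed. The first extends the finite termination in [2, Theorem 6].

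**Theorem 3.** *Consider Algorithm MG($m$) in $\mathbb R^n$.*

(a) *If $m\ge n$, then $g_k=0$ for some $k\le n$.*

(b) *If $m=1$ and $n=2$, then the algorithm terminates or $g_k\to0$.*

*Proof.* (a) Suppose that $g_0,\dots,g_{n-1}$ are nonzero. By Lemma 1, $\|g_0\|>\dots>\|g_n\|$. For $1\le k\le n$, the point $x_k$ minimizes $\|\nabla f\|$ on $W_{k-1}$, which contains $x_0,\dots,x_k$. Hence each of $x_1,\dots,x_n$ lies outside the affine hull of its predecessors. Thus $W_{n-1}=\mathbb R^n$ and $g_n=0$.

(b) Place a minimizer at the origin, and suppose that $\|g_k\|$ decreases to a positive limit. Lemma 1 forces $f(x_k)\to\infty$, and so $\|x_k\|\to\infty$.

The set $G_k=\{x:\|\nabla f(x)\|<\|g_{k+1}\|\}$ is connected. Indeed, the polygonal path of the gradient method with step $1/L$ from any of its points stays in $G_k$ and converges to the convex set of minimizers. The line $W_k$ misses $G_k$. Hence $W_k$ has a unit normal $\nu_k$ with $\nu_k^T(x-x_k)>0$ on $G_k$, in particular at $0$ and at every $x_j$, $j>k+1$.

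Let $k\ge1$ and $u_k=-g_k/\|g_k\|$. By Lemma 1, the ray from $x_k$ in the direction $u_k$ meets $G_{k-1}$. This set contains $x_{k+1}$ and lies strictly on one side of the line $W_{k-1}$ through $x_k$. Therefore $W_k$ is not parallel to $W_{k-1}$, and $x_{k+1}=x_k+t_ku_k$ with $t_k>0$.

Choose a subsequence on which $\|x_{k+1}\|\ge\|x_k\|$ and $x_k/\|x_k\|\to\theta$. Then $\nu_j^T\theta\ge0$ for every $j$. Since $\nu_k^Tx_k<0$, we get $\nu_k^T\theta\to0$ on the subsequence. As $\nu_k^Tu_k=0$, and $u_k^Tx_k\le0$ by convexity, it follows that $u_k\to-\theta$. Now $\|x_{k+1}\|\ge\|x_k\|$ gives $t_k\ge(2-o(1))\|x_k\|$, and so $x_{k+1}/\|x_{k+1}\|\to-\theta$. Thus $\nu_j^T\theta=0$ for every $j$. All the lines $W_j$ are then parallel, which is a contradiction. □

We now describe a construction that shows that these two theorems are sharp. We prescribe the iterates and attach to each one a narrow valley on which $f$ is affine. The valley starts along the negative gradient and then bends slowly away from the search varieties.

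Let $J=\{k_0,\dots,N\}$ or $J=\{k_0,k_0+1,\dots\}$, and let $m$ be finite. Suppose that points $x_j$ are given for $j\in J$, for the $m$ preceding indices, and for $j=N+1$ if $J$ is finite. Fix a unit vector $w$ and a height $B>0$. For each $j\in J$, take numbers $c_j>0$ and $d_j$, and an unbounded convex function $b_j:[0,\infty)\to[0,\infty)$ that vanishes on $[0,1]$. Define
$$u_j=\frac{x_{j+1}-x_j}{\|x_{j+1}-x_j\|},\qquad g_j=-c_ju_j,\qquad z_j=x_j-g_j,$$
$$K_j=\{z_j+tu_j+hw:\ t\ge0,\ b_j(t)\le h\le B\},\qquad H_j(p)=d_j+\max_{y\in K_j}(p-g_j)^Ty .$$
The sets $K_j$ are compact and convex. With $H=\sup_{j\in J}H_j$, let
$$f(x)=\max_p\left\{p^Tx-\tfrac12\|p\|^2-H(p)\right\}.\tag{3.1}$$
If $H$ is finite somewhere, then $f$ is the conjugate of a closed proper 1-strongly convex function. It is therefore convex with a 1-Lipschitz gradient [11, Proposition 12.60], and
$$p=\nabla f(x)\iff x-p\in\partial H(p),\qquad\qquad\inf f=-H(0).\tag{3.2}$$

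We say that $y\in K_j$ is *active at $p$* if $d_j+(p-g_j)^Ty=H(p)$. Suppose that $y=z_j+tu_j+hw$ is active and $h<B$. For small $\eta>0$, the point with parameters $t+\eta$ and $h+b_j(t+\eta)-b_j(t)$ is also in $K_j$. Hence, with $b_j'$ the right derivative,
$$u_j^T(p-g_j)\le-b_j'(t)\,w^T(p-g_j).\tag{3.3}$$

**Lemma 4.** *Let $z\in\partial H(p)$ and $\nu\in\mathbb R^n$. If $J$ is infinite, assume that $\min_{y\in K_j}\nu^Ty\to\infty$ as $j\to\infty$. Then some point $y$ active at $p$ satisfies $\nu^Ty\le\nu^Tz$.*

*Proof.* For $0<\eta\le1$ we have $H(p-\eta\nu)\ge H(p)-\eta\nu^Tz$. So there are $j=j(\eta)$ and $y_\eta\in K_j$ such that
$$d_j+(p-g_j)^Ty_\eta-\eta\nu^Ty_\eta\ge H(p)-\eta\nu^Tz-\eta^2 .$$
The first two terms add up to at most $H(p)$, and hence $\nu^Ty_\eta\le\nu^Tz+\eta$. Thus only finitely many indices $j$ occur. Along a suitable sequence $\eta\to0$, the index is constant and $y_\eta$ converges. The limit has the required properties. □

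For $k\in J$, $k>k_0$, let $V_k=\operatorname{aff}\{x_{k-m},\dots,x_k\}$. Let $\nu_k$ be a unit vector orthogonal to $V_k$, and put $\psi_k(y)=\nu_k^T(y-x_k)$. The next result lists conditions that force the algorithms to follow the prescribed points.

**Lemma 5.** *Suppose that $H=H_j$ in a neighborhood of $g_j$ for every $j\in J$. Suppose also that there are numbers $\tau_j>0$ such that the following hold for all $k\in J$, $k>k_0$.*

(a) *$c_k^2<(1-\tau_{k-1}^2)\,c_{k-1}^2$.*

(b) *$w$ is not parallel to $V_k$, $\nu_k^Tw\ge0$, and $\nu_k^Tu_k>2c_k\tau_k$. If $J$ is infinite, then $\min_{K_j}\psi_k\to\infty$ as $j\to\infty$.*

(c) *If $\|p-g_k\|\le2c_k\tau_k$ and $y\in K_j$, $j\ne k$, is active at $p$, then $\psi_k(y)\ge c_k+1$.*

(d) *If $x\in V_k$ and $p=\nabla f(x)$ satisfies $\|p\|\le c_k$, then $u_j^T(p-g_j)\le\tau_j\|p-g_j\|$ for some $j\in J$, $j\le k$.*

*Then $\nabla f(x_j)=g_j$ for $j\in J$, and $x_k$ is the unique minimizer of $\|\nabla f\|$ on $V_k$. Every minimal gradient sequence of memory $m$ that starts at $x_{k_0}$ runs through the points $x_j$, $j\in J$, in order.*

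*Proof.* We have $\partial H(g_j)=\partial H_j(g_j)=K_j$. By (3.2), $\nabla f(x)=g_j$ if and only if $x\in g_j+K_j$. In particular, $\nabla f(x_j)=g_j$.

Let $x$, $p$ and $j$ be as in (d), and put $q=p-g_j$. Then
$$c_k^2\ge\|p\|^2=c_j^2-2c_ju_j^Tq+\|q\|^2\ge c_j^2-2c_j\tau_j\|q\|+\|q\|^2\ge(1-\tau_j^2)c_j^2.\tag{3.4}$$
By (a) this is impossible for $j<k$. Hence $j=k$, and (3.4) gives $\|q\|\le2c_k\tau_k$.

Suppose that $q\ne0$. Then (3.4) also gives $u_k^Tq>0$. An active point of $K_k$ maximizes $q^Ty$ on $K_k$, so it has $t\ge1$, because $b_k$ vanishes on $[0,1]$. By (b), it satisfies $\psi_k(y)\ge(c_k+1)\nu_k^Tu_k$. By (c), so does every other active point. On the other hand,
$$\psi_k(x-p)=c_k\nu_k^Tu_k-\nu_k^Tq<(c_k+1)\nu_k^Tu_k .$$
This contradicts Lemma 4. Thus $p=g_k$, and $x=x_k+tu_k+hw$ with $t,h\ge0$. Since $x\in V_k$, (b) yields first $t=0$ and then $h=0$. This proves uniqueness.

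Finally, suppose that a minimal gradient sequence has followed the prescribed points up to $x_{k-1}$. Its search variety lies in $V_k$, and its negative gradient ray contains $x_k$. By (2.2), the next iterate is $x_k$. □

Our first trajectory turns around the vertices of a regular simplex. A small drift separates the successive turns.

**Lemma 6.** *For all integers $m\ge1$ and $N\ge0$, there are points $a_{-m},\dots,a_{N+1}\in\mathbb R^{m+2}$ with the following properties, where $u_j=(a_{j+1}-a_j)/\|a_{j+1}-a_j\|$.*

(a) *For distinct $i,j\in\{0,\dots,N\}$, we have $u_j^T(a_i-a_j)>0$. If also $|i-j|\le m$, then $u_j^T(a_i-a_j)>\|a_i-a_j\|/3$.*

(b) *For $1\le k\le N$, the points $a_{k-m},\dots,a_k$ are affinely independent. Their affine hull has a unit normal $\nu_k$ such that $\nu_k^Tu_k>1/2$, and $\nu_k^T(a_l-a_k)>0$ for all $l\in\{0,\dots,N\}\setminus[k-m,k]$.*

*Proof.* All congruences are modulo $m+2$. Let $v_j\in\mathbb R^{m+1}$ run periodically through the vertices of a centered regular simplex, scaled so that $v_i^Tv_j+1/(m+2)$ equals $1$ if $i\equiv j$ and $0$ otherwise. Let $\zeta$ be a unit vector orthogonal to $\mathbb R^{m+1}$, and put
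$$a_j=(1-s_j^2)v_j+2s_j\zeta,\qquad s_j=2^{-j}s .$$
We show that every sufficiently small $s>0$ works.

(a) If $i\not\equiv j$, the cosine of the angle between $u_j$ and $a_i-a_j$ tends to $1/2$ or $1$ as $s\to0$. If $i\equiv j$, then
$$(a_{j+1}-a_j)^T(a_i-a_j)=(s_i-s_j)\,[A_j(s_i+s_j)-2s_j],$$
where $A_j=(a_j-a_{j+1})^Tv_j\to1$. This is positive for small $s$, since $s_i\ge8s_j$ or $s_i\le s_j/8$.

(b) The vectors $v_{k-m},\dots,v_k$ form a basis of $\mathbb R^{m+1}$, which gives the affine independence. Put $\bar s=s_{k-m}$, and define $\eta\in\mathbb R^{m+1}$ by
$$\eta^Tv_i=\eta_i:=\frac{1-2\bar ss_i}{1-s_i^2},\qquad k-m\le i\le k .$$
As $s\to0$, we have $\eta_i\to1$ and $\eta\to-(m+2)v_{k+1}$. Let $\psi(y)=1-\eta^Ty-\bar s\,\zeta^Ty$. If $l\equiv i$ with $k-m\le i\le k$, then
$$\psi(a_l)=(s_l-s_i)\,[\eta_i(s_l+s_i)-2\bar s].$$
This vanishes for $l=i$. For $l<i$ both factors are positive, since $s_l\ge4\bar s$. For $l>i$ both are negative, since $s_l+s_i\le9\bar s/8$. In the remaining case $l\equiv k+1$, we have $\psi(a_l)\to m+2$. Take $\nu_k=\nabla\psi/\|\nabla\psi\|$. Then $\nu_k^Tu_k\to1/(\sqrt2\,\|v_{k+1}\|)>1/2$. □

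We can now match the bound of Theorem 2.

**Theorem 7.** *Let $L,\Delta,\varepsilon>0$ with $Q=L\Delta/\varepsilon^2\ge9$. There is an integer $N$ with $N+1\ge e^Q/(300Q)$ for which the following holds. For every finite $m\ge1$, there are a $C^\infty$ strongly convex function $f$ on $\mathbb R^{m+3}$ with an $L$-Lipschitz gradient, and a point $x_0$, such that every minimal gradient sequence of memory $m$ from $x_0$ satisfies*
$$f^*+\Delta>f(x_0)>f(x_1)>\dots>f(x_N)\qquad\text{and}\qquad\|g_k\|>\varepsilon\quad(0\le k\le N).\tag{3.5}$$
*In particular, this applies to Algorithm 1 in $\mathbb R^5$ and, on taking $m\ge N$, to MG($\infty$).*

*Proof.* By scaling, assume $L=\varepsilon=1$ and $\Delta=Q$. Define positive numbers by
$$c^2=1+1/Q,\qquad\tau^2=e^{5-Q},\qquad c_j^2=c^2-2j\tau^2\quad(0\le j\le N),$$
where $N$ is the largest integer with $2N\tau^2<1/Q$. Then $c_N>1$, $\tau<1/6$, and $N+1\ge e^{Q-5}/(2Q)\ge e^Q/(300Q)$.

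Take $J=\{0,\dots,N\}$ and $x_j=ra_j$, with $a_j$ and $\nu_k$ from Lemma 6 and $r$ large. Let $w\in\mathbb R^{m+3}$ be a unit vector orthogonal to $\mathbb R^{m+2}$. Put $B=2c$, $d_j=g_j^Tz_j$, $\tau_j=\tau$, and $b_j=b$, where
$$b(t)=\begin{cases}\tau\max(t-1,0),&0\le t\le1+2c,\\[2pt] 2c\tau\,e^{(t-1-2c)/(2c)},&t\ge1+2c.\end{cases}$$
The function $b$ is convex, and $b(T)=B$ for $T=1+c(Q-3)$. At every $t$, either $b'(t)\le\tau$ or $b'(t)=b(t)/(2c)$.

We check the hypotheses of Lemma 5. Conditions (a) and (b) follow from $c^2\le10/9$ and $\tau<1/6$. Below, the constants in $O(\cdot)$ do not depend on $r$. Uniformly for bounded $p$,
$$H_i(p)=r\,p^Ta_i+O(1).\tag{3.6}$$
By Lemma 6(a), for large $r$ we have $H_j(g_j)>H_i(g_j)$ whenever $i\ne j$. Hence $H=H_j$ near $g_j$.

Fix $k\geq 1$, and call $j\in J$ *recent* if $k-m\le j\le k$. By Lemma 6(b), there is $\kappa>0$ such that, for large $r$,
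$$\psi_k=O(1)\ \text{ on }K_j\text{ if }j\text{ is recent},\qquad\psi_k\ge\kappa r\ \text{ on }K_j\text{ otherwise}.\tag{3.7}$$
Let $\|p-g_k\|\le2c_k\tau<c_k/3$. By (3.6) and the second part of Lemma 6(a), $H_j(p)<H_k(p)$ for every recent $j\ne k$ when $r$ is large. Together with (3.7), this proves (c).

To prove (d), let $x\in V_k$, $p=\nabla f(x)$ and $\|p\|\le c_k$. Since $H$ is the maximum of a compact family of affine functions, its subgradient $z=x-p$ is a convex combination of active points [5, Theorem VI.4.4.2]. We have $\psi_k(z)\le c$. By (3.7), the indices that are not recent have total weight $\vartheta=O(1/r)$ in this combination, uniformly in $x$.

Among the points of the combination with a recent index, let $y=z_j+tu_j+hw$ have the least height $h$. Put $q=p-g_j$ and $\sigma=w^Tz=-w^Tp=-w^Tq\geq0$. Then
$$c\ge\sigma\ge(1-\vartheta)h\ge h-2c\vartheta .$$
So $h<B$ for large $r$, and (3.3) gives $u_j^Tq\le b'(t)\sigma$. Moreover, $\|p\|\le c_j$ gives $\|q\|^2\le2c_ju_j^Tq\le2c\,u_j^Tq$.

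Suppose that $b'(t)>\tau$. Then $h\ge b(t)=2cb'(t)>2c\tau$. Since $u_j$ and $w$ are orthogonal,
$$\sigma^2+(u_j^Tq)^2\le\|q\|^2\le2c\,u_j^Tq\le h\sigma\le\sigma^2+2c^2\vartheta .$$
Hence $u_j^Tq\le c\sqrt{2\vartheta}$, and then $\sigma^2\le2c^2\sqrt{2\vartheta}$. For large $r$ this contradicts $\sigma\ge2c(\tau-\vartheta)$. Thus $b'(t)\le\tau$ and $u_j^Tq\le\tau\sigma\le\tau\|q\|$, which is (d).

Fix such an $r$. By Lemma 5, the iterates are $x_0,\dots,x_N$, with $\|g_k\|=c_k>1$. From (3.1), $f(x_k)=c_k^2/2$, which decreases strictly. From (3.2), $f^*=-cT$. Hence
$$f(x_0)-f^*=c+c^2\left(Q-\tfrac52\right)<Q,$$
and (3.5) holds.

It remains to regularize $f$. For $0<\mu<1$ and a standard Gaussian vector $\xi$, put
$$f_\mu(x)=(1-\mu)\,\mathbb E f(x+\mu\xi)+\tfrac\mu2\|x\|^2 .$$
This function is $C^\infty$ and $\mu$-strongly convex, with a 1-Lipschitz gradient. As $\mu\to0$, it converges to $f$ locally uniformly, together with its gradient. By (3.2), $\nabla f_\mu(x)-x$ is bounded uniformly in $x$ and $\mu$. In particular, all subproblems have solutions, and $\min f_\mu\to f^*$.

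Let $\{x_k^\mu\}$ be any minimal gradient sequences of memory $m$ for $f_\mu$ from $x_0$. Suppose that $x_j^\mu\to x_j$ for $j<k$, where $k\le N$. By (2.2), $\limsup\|\nabla f_\mu(x_k^\mu)\|\le c_k$, so $x_k^\mu$ stays bounded. By the affine independence in Lemma 6(b), its cluster points lie in $V_k$. By Lemma 5 they equal $x_k$. Thus $x_k^\mu\to x_k$ for all $k\le N$, and the strict inequalities (3.5) persist for all sufficiently small $\mu$. □

Our second trajectory zigzags to infinity. Any $n$ consecutive points will span a hyperplane that leaves all the others on one side. We first establish this property for a model sequence, in the spirit of the moment curve of cyclic polytopes.

For $n\ge3$, put $\lambda_0=1$, $\lambda_1=3$, $\lambda_2=-3$ and $\lambda_3=3/2$. If $n$ is even, put $\lambda_n=-3/2$. Choose the remaining numbers among $\lambda_4,\dots,\lambda_n$ distinct in $(3/2,2]$. Then an odd number of $\lambda_0,\dots,\lambda_n$ are positive, and each negative one occurs together with its opposite.

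**Lemma 8.** *Let $\xi_i=(\lambda_1^i,\dots,\lambda_n^i)$ for $i\in\mathbb Z$. The points $\xi_{1-n},\dots,\xi_0$ are affinely independent. There is an affine function $\varphi$ that vanishes at these points, and is positive at every other $\xi_i$ and at the origin. Its linear part has no zero coefficient and is positive at $(1,\pm1,0,\dots,0)$.*

*Proof.* Independence follows from the Vandermonde determinant. Let $P(t)=\prod_{l=0}^n(t-\lambda_l)$, and define
$$\varphi(y)=\frac1{P'(1)}+\sum_{l=1}^n\frac{\lambda_l^{n-1}y_l}{P'(\lambda_l)},\qquad\text{so that}\qquad\varphi(\xi_i)=\sum_{l=0}^n\frac{\lambda_l^{n-1+i}}{P'(\lambda_l)}.$$
Counting signs, we find $P(0)<0$ and $\varphi(0)=1/P'(1)>0$. Expand the identity $1/P(t)=\sum_l1/[P'(\lambda_l)(t-\lambda_l)]$ at infinity and at zero. This gives $\varphi(\xi_i)=0$ for $1-n\le i\le0$, and
$$\sum_{i\ge1}\varphi(\xi_i)t^{i-1}=\prod_{l=0}^n\frac1{1-\lambda_lt},\qquad\sum_{i\ge0}\varphi(\xi_{-n-i})t^i=-\frac1{P(0)}\prod_{l=0}^n\frac1{1-t/\lambda_l}.$$
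After pairing opposite roots, all factors have nonnegative Taylor coefficients, and the factor $1/(1-t)$ has positive ones. So all coefficients of both series are positive.

The first product contains the factor $1/[(1-t)(1-9t^2)]$, and hence $\varphi(\xi_i)\ge3^{i-2}$ for $i\ge1$. Dividing by $3^i$, and letting $i\to\infty$ through even and through odd values, proves the last claim. □

**Theorem 9.** *Let $n\ge3$ and $0<\delta<1$. There are a convex function $f$ on $\mathbb R^n$ with a 1-Lipschitz gradient and bounded level sets, and a point $x_0$, with the following property. There is exactly one minimal gradient sequence of memory $n-1$ from $x_0$, and it satisfies*
$$\|g_k\|\ge(1-\delta)\|g_0\|>0\quad\text{for all }k,\qquad f(x_k)\to\infty .$$
*Algorithm 1 and all the algorithms MG($m$), $m\le n-1$, generate this sequence.*

*Proof.* We construct the sequence for $k\ge k_0$, with $k_0$ large, and shift the indices at the end. Put $s_k=1/k$, and consider the plane vectors
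$$\theta_k=\left(1-s_k,\ (-1)^k\right),\qquad\gamma_k=\left(-1-s_k,\ (-1)^k(2+s_k-s_k^2/2)\right).$$
Direct computation gives
$$(\gamma_i-\gamma_k)^T\theta_i\ge\tfrac12(s_i-s_k)^2,\qquad\|\gamma_k\|^2-\|\gamma_{k+1}\|^2\ge2(s_k-s_{k+1}).\tag{3.8}$$
The first relation is an equality when $i-k$ is even, and an extra positive term appears otherwise.

For large $k$, the linear system $\theta_k-\rho_k\theta_{k+1}=\sigma_k\gamma_k$ has a unique solution, and $(\rho_k,\sigma_k)\to(3,2)$. Fix $k_1$ such that $\rho_k\ge5/2$ and $\sigma_k\ge1$ for $k\ge k_1$. Let $r_{k_1}=1$ and $r_{k+1}=\rho_kr_k$, so that $r_k=3^{k+o(k)}$. Define
$$x_k=(r_k\theta_k,\lambda_3^k,\dots,\lambda_n^k),\qquad g_k=\frac{x_k-x_{k+1}}{\sigma_kr_k},\qquad c_k=\|g_k\|.$$
The first two coordinates of $g_k$ form $\gamma_k$, and the others are $O(2^k/r_k)$. Thus $c_k\to\sqrt5$, and we may assume $c_k<3$.

We first locate the points relative to the hyperplanes $V_k=\operatorname{aff}\{x_{k-n+1},\dots,x_k\}$. Let $D_k=\operatorname{diag}(r_k,(-1)^kr_k,\lambda_3^k,\dots,\lambda_n^k)$. For each fixed $i$, we have $D_k^{-1}x_{k+i}\to\xi_i$. By affine independence, there are affine functions $\varphi_k\to\varphi$ that vanish on $D_k^{-1}V_k$. Moreover, uniformly in $j,k\ge k_1$,
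$$D_k^{-1}x_j=\begin{cases}O\big((2/3)^{k-j}\big),&j\le k,\\[3pt] \dfrac{r_j}{r_k}\Big[(1,\pm1,0,\dots,0)+O\big(1/k+(4/5)^{j-k}\big)\Big],&j>k.\end{cases}$$
Apply Lemma 8, using these estimates when $|j-k|$ exceeds a large fixed number, and convergence to $\xi_{j-k}$ otherwise. We find that, for large $k$ and all $j\ge k_1$ outside $[k-n+1,k]$, the value $\varphi_k(D_k^{-1}x_j)$ is at least a fixed positive multiple of $\max(1,r_j/r_k)$.

The gradient of $y\mapsto\varphi_k(D_k^{-1}y)$ has norm $O((2/3)^k)$. Its third coordinate is asymptotic to a nonzero constant times $(2/3)^k$. Let $\psi_k$ be this function divided by the norm of its gradient, and let $\nu_k=\nabla\psi_k$. Let $w$ be the third coordinate vector, with the sign of that constant. Then there is $\kappa>0$ such that, for large $k$,
$$\nu_k^Tw\ge\kappa,\qquad\psi_k(x_j)\ge0\quad(j\ge k_1),\qquad\psi_k(x_j)\ge\kappa\,(3/2)^k\,r_j/r_k\quad(j>k).\tag{3.9}$$

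We now use (3.1) with $m=n-1$, $J=\{k_0,k_0+1,\dots\}$, and
$$B=3/\kappa,\qquad\tau_j=(2/5)^j,\qquad b_j(t)=\tau_j\max(t-1,0),\qquad d_j=2^j .$$
None of the constants below depends on $k_0$, and each assertion holds once $k_0$ is large. The set $K_j$ lies within distance $O((5/2)^j)=o(r_j)$ of $x_j$. So for $y=z_j+tu_j+hw\in K_j$, the point $z_j+tu_j$ is on the segment $[x_j,x_{j+1}]$, and
$$\psi_k(y)\ge\min\{\psi_k(x_j),\psi_k(x_{j+1})\}+\kappa h.\tag{3.10}$$

Let $\|p-g_k\|\le6\tau_k$. For $i\ne k$, (3.8) gives
$$H_i(p)\le-\tfrac12r_i(s_i-s_k)^2+O(\tau_kr_i)+O\big((5/2)^i\big)<0,$$
because $|s_i-s_k|$ is at least $1/(k(k+1))$ and at least $1/(i(i+1))$. On the other hand,
$$H_k(p)\ge2^k-6\tau_k\|z_k\|=2^k-(6/5)^{k+o(k)}>0 .$$
Thus $H=H_k$ on this ball, and only points of $K_k$ are active there. This proves the first hypothesis of Lemma 5, and also its condition (c).

Condition (a) follows from (3.8), since $\tau_k^2$ and $c_k^2-\|\gamma_k\|^2$ are exponentially small. Condition (b) follows from (3.9), (3.10) and
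$$\nu_k^Tu_k=\frac{\psi_k(x_{k+1})}{\|x_{k+1}-x_k\|}\ge2^{-k-o(k)}>6\tau_k .$$
For (d), let $x\in V_k$ and $p=\nabla f(x)$ with $\|p\|\le c_k$. Then $\psi_k(x-p)<3$. By Lemma 4, some active point $y\in K_j$ has $\psi_k(y)<3$. By (3.9) and (3.10), this forces $j\le k$ and $h<B$. Since $0\le b_j'\le\tau_j$, (3.3) yields (d).

Lemma 5 now shows that $\{x_k\}_{k\ge k_0}$ is the only minimal gradient sequence of memory $n-1$ from $x_{k_0}$. At $x_{k-1}$, every search set of the stated algorithms lies in $V_k$ and contains $x_k$. So each search has the unique solution $x_k$. The norms $c_k$ decrease to $\sqrt5$, and hence $c_k\ge(1-\delta)c_{k_0}$ for large $k_0$.

Finally, $g_i^Tx_i/r_i\to1$ and $\|x_i\|/r_i\to\sqrt2$. Thus $H_i(p)\le r_i(1/\sqrt2-1+o(1))\le0$ whenever $\|p\|\le1/2$. By (3.1), $f(x)\ge\|x\|/2-1/8$. Therefore the level sets are bounded, and $f(x_k)\to\infty$. □

Together with Theorem 3, this settles every combination of memory and dimension.

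**Corollary 10.** *Fix $m$ and $n$. Consider all runs of MG($m$) whose subproblems have solutions, on convex functions on $\mathbb R^n$ with a Lipschitz gradient and a minimizer. All these runs terminate or satisfy $g_k\to0$ if and only if $m\ge n$ or $n=2$.*

*Proof.* Sufficiency is Theorem 3. In all other cases $n\ge3$ and $m\le n-1$, so Theorem 9 applies. □

## 4 Conclusions and perspectives

We have determined how much of the quadratic theory of DWGM survives on smooth convex functions when the gradient norm is minimized exactly. Finite termination survives if the memory reaches the dimension. For $n\ge3$, any smaller memory allows divergence. With bounded function values, the worst-case count is of exact order $e^Q/Q$, whereas a constant step gives $O(Q)$. The function values in Theorem 7 decrease strictly, so a simple monotonicity test does not help. Requiring a decrease of $f$ by a fixed multiple of $\|g_k\|^2/L$ restores the bound $O(Q)$, at the price of the optimality property.

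Our results concern global searches, and they make no claim about the inexact algorithm in [1]. In Theorem 7 the strong convexity modulus is very small and the iterates are far apart, so the bound is sharp in terms of the function gap, not the distance to the solution. The function in Theorem 9 is not strictly convex, and we assert no smoothness beyond a Lipschitz gradient. We do not know whether divergence can occur with a positive definite Hessian everywhere, or whether the dimension $m+3$ in Theorem 7 can be reduced.

## References

[1] Andreani R., Oviedo H., Raydan M., and Secchin L.D. [2022], *An extended delayed weighted gradient algorithm for solving strongly convex optimization problems*, J. Comput. Appl. Math., 416: 114525.

[2] Andreani R. and Raydan M. [2021], *Properties of the delayed weighted gradient method*, Comput. Optim. Appl., 78: 167–180. Results are numbered as in the preprint of March 2, 2020.

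[3] Bolte J. and Pauwels E. [2022], *Curiosities and counterexamples in smooth convex optimization*, Math. Program., 195: 553–603.

[4] Drori Y. and Taylor A.B. [2020], *Efficient first-order methods for convex minimization: a constructive approach*, Math. Program., 184: 183–220.

[5] Hiriart-Urruty J.-B. and Lemaréchal C. [1993], *Convex Analysis and Minimization Algorithms I*, Springer, Berlin.

[6] Kim D. and Fessler J.A. [2021], *Optimizing the efficiency of first-order methods for decreasing the gradient of smooth convex functions*, J. Optim. Theory Appl., 188: 192–219.

[7] Kuruzov I., Dorofeev I., and Gasnikov A. [2026], *Forgetting matters: when subspace optimization accelerates without the strong convexity parameter*, arXiv:2611.00727.

[8] Nesterov Y. [2004], *Introductory Lectures on Convex Optimization*, Kluwer, Boston.

[9] Oviedo-Leon H.F. [2019], *A delayed weighted gradient method for strictly convex quadratic minimization*, Comput. Optim. Appl., 74: 729–746.

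[10] Powell M.J.D. [1984], *Nonconvex minimization calculations and the conjugate gradient method*, Lecture Notes in Math., 1066: 122–141.

[11] Rockafellar R.T. and Wets R.J.-B. [1998], *Variational Analysis*, Springer, Berlin.

[12] Taylor A.B., Hendrickx J.M., and Glineur F. [2017], *Smooth strongly convex interpolation and exact worst-case performance of first-order methods*, Math. Program., 161: 307–345.
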